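# Differentially Private Trajectories of Nonexpansive Systems and Cloud-based Optimization, with Dimension-free Error

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the private publication of the output trajectory of a nonlinear system, such as the multipliers of a cloud-based optimization algorithm. We assume that the updates are nonexpansive, that the output is a coordinate of the state, and that a trusted cloud can evaluate the updates. For the Euclidean norm, we give an $(\varepsilon,\delta)$-differentially private mechanism that hides any change of the updates of total size one. With high probability, its error over $T$ steps is $O(\log^{3/2}T)$ for fixed $\varepsilon,\delta>0$, whatever the dimension of the state. This is the order attained by the binary tree mechanism for a single counter. For the $\ell_p$ norm with $1\le p<\infty$, we determine the optimal worst-case error up to logarithmic factors. It is $T^{\max(0,1/2-1/p)}/\varepsilon$ for $0<\delta\le\varepsilon/\sqrt T$ and $T^{1-1/p}/\varepsilon$ for $\delta=0$, the same as for linear systems. In contrast, additive noise drawn independently of the data has worst-case error $\Omega(\sqrt T/\varepsilon)$ in the Euclidean case for $\delta\le\varepsilon/\sqrt T$, however it is correlated over time. Our mechanism runs logarithmically many replicas of the system and perturbs only their output coordinates.**

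## I. Introduction

Many networked systems keep a large hidden state and repeatedly publish a small part of it, such as a price, a queue length, or a prediction. Differential privacy [2] requires that the whole published sequence reveal little about any participant.

Wang, Hale, Egerstedt and Dullerud [1] studied this question for the multipliers of a projected primal-dual algorithm. They propagate a perturbation of an objective function through the linear part of the update, handle the projection by its nonexpansiveness, and add correlated noise to the multiplier alone. Behind this design lies a general question: *is a nonlinear nonexpansive system any harder to make private than a linear one?*

Existing methods leave a large gap. Linear filters are treated in [3], and a counter can be published with error polylogarithmic in the horizon $T$ [6], [7]. For nonlinear systems, one usually perturbs the input or the output [4], [5]. Input noise in $n$ coordinates can move a nonlinear output by $\sqrt n$. Output noise calibrated to a one-time perturbation has size $\min\{\sqrt T,(1-r^2)^{-1/2}\}$ for contraction factor $r$, and so deteriorates as $r\to1$. Privacy amplification by iteration [9] exploits nonexpansiveness, but it adds noise to the whole state and hides the intermediate iterates. Bounded sensitivity alone does not suffice, since some statistics of sensitivity one need polynomial error under continual observation [8].

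In this work, we show that, in the worst case, nonlinearity and hidden dimension cost at most logarithmic factors. We assume that the cloud can evaluate the update maps and that the output is a coordinate of the state. In the Euclidean case, the output may be any adaptively chosen unit linear functional. For perturbations of total size one, we prove the following.

- For the Euclidean norm and fixed $\varepsilon,\delta>0$, the error is $O(\log^{3/2}T)$. For contractions, the time-averaged root-mean-square error is $O(\log^{3/2}\frac2{1-r})$ on every horizon (Theorem 6).
- For every $\ell_p$ norm with $p<\infty$, and for both $\delta=0$ and small $\delta>0$, the error matches a lower bound for linear systems up to logarithmic factors (Theorems 7 and 9).
- Additive noise drawn in advance cannot achieve the Euclidean bound, whether it enters at the output or inside the loop as in [1] (Theorem 9).

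The closest earlier result is due to Nikolov and Tang [10]. Their algorithm, which also works in layers, answers adaptive linear queries to a fixed vector with error polylogarithmic in the dimension and the number of queries. Here the vector moves under arbitrary private nonexpansive maps, and its dimension does not enter. Our threshold tests descend from the sparse vector technique [11], and we count corrections with a potential function as in [12], [13]. The privacy proof resembles asymptotic coupling in ergodic theory [14].

Section II formulates the problem, and Section III defines privacy and presents the algorithm. Section IV proves privacy, and Section V proves the upper and lower bounds on the error. Section VI applies the results to cloud-based optimization, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $x_+=\max(x,0)$ and denote the Euclidean norm by $\|\cdot\|$. A *logistic* variable $\xi$ has distribution function $S(x)=1/(1+e^{-x})$. We use
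$$S(-x)=e^{-x}S(x),\qquad S(x)\le\min\{e^x,\tfrac12e^{x/2}\},\qquad \mathbb E e^{\pm\xi/2}=\tfrac\pi2<2. \tag{1}$$
Throughout, $0<\varepsilon\le1$, $0\le\delta\le1/e$, $0<\beta<1$, and $L=\ln(1/\delta)$ when $\delta>0$. Constants $C_p$ depend only on $p$ and may change from line to line. All maps are jointly measurable.

### B. Distributed Optimization

In [1], the agents have an ensemble state $x$ in a compact convex set $\mathcal X\subseteq\mathbb R^n$, a private objective $a^{\mathrm T}x$, and a constraint $b^{\mathrm T}x\le0$. The state and the multiplier $\mu$ are updated by
$$\begin{bmatrix}x\\ \mu\end{bmatrix}\leftarrow\Pi_{\mathcal X\times\mathbb R_{\ge0}}\left(\begin{bmatrix}(1-\alpha_t\gamma_t)I&-\gamma_tb\\ \gamma_tb^{\mathrm T}&1-\alpha_t\gamma_t\end{bmatrix}\begin{bmatrix}x\\ \mu\end{bmatrix}-\begin{bmatrix}\gamma_ta\\0\end{bmatrix}\right), \tag{2}$$
where $\Pi$ is the projection and $\alpha_t,\gamma_t>0$. The matrix is a multiple of the identity plus a skew-symmetric matrix. Hence (2) is Lipschitz with constant
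$$r_t=\sqrt{(1-\alpha_t\gamma_t)^2+\gamma_t^2\|b\|^2}, \tag{3}$$
which is at most one for small step sizes.

### C. Nonexpansive Systems

Fix $p\in[1,\infty)$ and a separable metric space $(\mathcal Y,d_{\mathcal Y})$. A *state* is a pair $z=(x,\mu)\in\mathcal Y\times\mathbb R$, and
$$d(z,z')^p=d_{\mathcal Y}(x,x')^p+|\mu-\mu'|^p. \tag{4}$$
We call $p=2$ the *Euclidean case*. The private data $D$ specify 1-Lipschitz maps $\Phi_t^D$ from $\mathcal Y\times\mathbb R$ to itself. The *nominal trajectory* is
$$z(t)=(x(t),\mu(t))=\Phi^D_t(z(t-1)),$$
where $z(0)$ is public. A private initial state can be absorbed in $\Phi_1^D$.

At time $t$, the cloud may evaluate $\Phi_t^D$ at states of its choice, and it publishes an estimate $y(t)$ of $\mu(t)$. Only $y(t)$ is public. The map $\Phi_t^D$ may depend on $y(1),\dots,y(t-1)$. In that case the nominal trajectory is defined by the maps that actually occur.

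*Remark 1:* Suppose that the state lies in $\ell_p^n$, or in a Hilbert space with $p=2$. An isometry moves any requested coordinate, or in the second case any unit linear functional, into the position of $\mu$. Conjugating the maps by these isometries changes no distances. Thus the model covers adaptively chosen outputs. Publishing $M$ outputs per update amounts to multiplying the horizon by $M$.

## III. Differential Privacy

### A. Privacy and Sensitivity

We fix a symmetric adjacency relation on the data.

*Definition 1:* A mechanism is $(\varepsilon,\delta)$-differentially private if $\mathbb P_D[y\in\mathcal O]\le e^\varepsilon\mathbb P_{D'}[y\in\mathcal O]+\delta$ for all adjacent $D,D'$ and all measurable sets $\mathcal O$ of published sequences.

*Definition 2:* The system has *sensitivity* $\Gamma>0$ if the following holds for all adjacent $D,D'$ and every published sequence. There are $r_t\in[0,1]$ and $\eta_t\ge0$ such that $\Phi_t^D$ is $r_t$-Lipschitz, $\sup_zd(\Phi_t^Dz,\Phi_t^{D'}z)\le\eta_t$, and
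$$\sum_t\big(\ell_t^p-(r_t\ell_{t-1})^p\big)\le\Gamma^p,\qquad\text{where }\ell_0=0,\quad \ell_t=r_t\ell_{t-1}+\eta_t. \tag{5}$$

Condition (5) implies $\ell_t\le\Gamma$ for all $t$. Since $(x+\eta)^p-x^p$ is nondecreasing in $x\ge0$, it holds whenever $\sum_t\eta_t\le\Gamma$. So $\Gamma$ can always be taken to be the total size of the perturbation, and contraction can only reduce it.

*Definition 3:* The *loss of performance* over $T$ steps is $\Lambda_T=\max_{t\le T}|y(t)-\mu(t)|$.

### B. Noise-adding Algorithm

The cloud runs replicas $w_0,\dots,w_J$ of the system. At each step, replica $0$ proposes a noisy answer. Replica $j$ then raises an *alarm* and overrules the running answer if its own noisy reading differs from it by more than $Bj$. An alarm also pushes all earlier replicas toward that reading. Finally, each replica adjusts its own output by a feedback rule $g$.

**Algorithm 1** Private Publication of a Trajectory

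```
Require: z(0), scale s, spacing B, depth J, feedback rule g
w_0, ..., w_J ← z(0)
for t = 1, 2, ... do
  for j = 0 to J do
    w_j ← Φ_t(w_j);   f_j ← (μ-coordinate of w_j)/s
    v_j ← f_j + ξ_j, with ξ_j a fresh logistic variable
  u_0 ← v_0;   I_0 ← {v_0}
  for j = 1 to J do
    if |v_j − u_{j−1}| > Bj then                    (alarm)
      σ_j ← sign(v_j − u_{j−1});   u_j ← v_j;   I_j ← {v_j}
    else                                            (silence)
      σ_j ← 0;   u_j ← u_{j−1};   I_j ← [u_{j−1} − Bj, u_{j−1} + Bj]
  publish y(t) = s·u_J
  for j = 0 to J do
    add s·(g(f_j, I_j) + σ_{j+1} + ... + σ_J) to the μ-coordinate of w_j
```

We count replica $0$ as raising an alarm at every step. For every $j$,
$$|u_j-v_j|\le Bj. \tag{6}$$

The *record* is the list of all intervals $I_j$, in the order they are generated. It determines all $u_j$, $\sigma_j$ and $y(t)$. Together with $D$, it determines the states of all replicas.

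For an interval $I=[I^-,I^+]$, possibly a point, define
$$\psi_I(f)=\ln(1+e^{I^--f})+\ln(1+e^{f-I^+}).$$
Given the earlier record, an alarm with reading $v$ has density $S(v-f_j)S(f_j-v)=e^{-\psi_{\{v\}}(f_j)}$. Silence with interval $I$ has probability
$$S(I^+-f_j)-S(I^--f_j)=(1-e^{I^--I^+})\,e^{-\psi_I(f_j)}. \tag{7}$$
In both cases, the likelihood is $e^{-\psi_I(f_j)}$ times a factor that depends only on the record. The function $\psi_I$ is nonnegative, convex and symmetric about the midpoint of $I$. Differentiation gives
$$|\psi_I'|\le1,\qquad0\le\psi_I''\le\tfrac12,\qquad|\psi_I'''|\le\psi_I''. \tag{8}$$

## IV. Differentially Private Noise-adding Mechanisms

We prove that the whole record is private. The feedback is chosen so that whenever an observation reveals part of a perturbation, it also removes a comparable part of that perturbation from the replica.

### A. Propagation of a Perturbation

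Fix adjacent $D,D'$ and a record. For each observation $I$, let $f$ and $f'$ be the values of the corresponding $f_j$ under $D$ and $D'$. Set
$$\tau=f-f',\qquad\tau^+=\tau+g(f,I)-g(f',I),\qquad\rho=\Gamma/s.$$
Both $f$ and $f'$ are determined by the earlier record. The log-likelihood ratio of the record is
$$\mathcal L=\sum\big(\psi_I(f')-\psi_I(f)\big),$$
summed over all observations. To prove privacy, it suffices to show that $\mathbb P_D[\mathcal L>\varepsilon]\le\delta$.

*Lemma 1:* Suppose that $f\mapsto f+g(f,I)$ is 1-Lipschitz for every $I$. Then $|\tau|\le\rho$ at every observation, and each replica satisfies
$$\sum_t\big(|\tau|^p-|\tau^+|^p\big)\le\rho^p .$$

*Proof:* Let $m_t$ be the distance between the two versions of the replica just after $\Phi_t$ is applied. Let $m_t^+$ be their distance at the end of step $t$, with $m_0^+=0$. The pushes $\sigma_i$ are the same in both versions, so (4) gives
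$$m_t^p-(m_t^+)^p=s^p(|\tau|^p-|\tau^+|^p)\ge0.$$
Also $m_t\le r_tm_{t-1}^++\eta_t$. By induction $m_t\le\ell_t\le\Gamma$, which gives $|\tau|\le\rho$. Moreover,
$$m_t^p-(m_{t-1}^+)^p\le(r_tm_{t-1}^++\eta_t)^p-(r_tm_{t-1}^+)^p\le\ell_t^p-(r_t\ell_{t-1})^p.$$
Sum over $t$ and use (5). ∎

### B. The Euclidean Case

*Mechanism 1:* For $p=2$ and $\delta>0$, run Algorithm 1 with any $J\ge1$ and
$$B=20,\qquad g(f,I)=-\psi_I'(f),\qquad s=\frac\Gamma\varepsilon\Big(\sqrt{6(J+1)L}+2L\Big).$$

*Theorem 2:* Mechanism 1 is $(\varepsilon,\delta)$-differentially private on any horizon, finite or infinite, over which the sensitivity is $\Gamma$.

*Proof:* We have $\tau^+=(1-q)\tau$, where $q\in[0,\frac12]$ is the average of $\psi_I''$ between $f'$ and $f$. Thus Lemma 1 applies, and $|\tau|\le\rho\le\frac14$. By (8), $q\ge e^{-1/4}\psi_I''(f)$, so
$$\tau^2-(\tau^+)^2\ge\tfrac32q\tau^2\ge\psi_I''(f)\tau^2 .$$
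Summing over all observations, every record satisfies
$$\sum\psi_I''(f)\tau^2\le V:=(J+1)\rho^2\le\frac{\varepsilon^2}{6L}. \tag{9}$$
For $|h|\le1$, (8) also gives
$$\psi_I(f+h)-\psi_I(f)-h\psi_I'(f)\le(e^{|h|}-1-|h|)\psi_I''(f)\le h^2\psi_I''(f). \tag{10}$$
Let $Z=-\sum\tau\psi_I'(f)$. Taking $h=-\tau$ shows that $\mathcal L\le Z+V$.

Put $\theta=2L/\varepsilon$, so that $|\theta\tau|\le1$. Each factor $\exp(\psi_I(f)-\psi_I(f+\theta\tau))$ is a likelihood ratio and has conditional mean one under $D$. By (9) and (10), the product of these factors is at least $e^{\theta Z-\theta^2V}$. Markov's inequality gives $Z\le\theta V+L/\theta$ with probability at least $1-\delta$. On this event,
$$\mathcal L\le(1+\theta)V+\frac\varepsilon2\le\frac{3L}\varepsilon V+\frac\varepsilon2\le\varepsilon.$$
This proves the claim on finite horizons. The infinite case follows by approximating any event by events that depend on finitely many steps. ∎

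### C. General Norms and Pure Privacy

*Mechanism 2:* For $p\in[1,\infty)$ and horizon $T$, let $J=\lceil\log_2(4T/\beta)\rceil$ and
$$K=\begin{cases}T^{1-1/p},&\delta=0,\\ 8L\,T^{(1/2-1/p)_+},&\delta>0.\end{cases}$$
Let $\kappa=c_p(BJ)^{-p}$, where $B\ge1$ and $c_p\in(0,1]$ depend only on $p$ and are fixed in the proof of Lemma 5. Run Algorithm 1 with
$$g(f,I)=-\kappa\int_{(I^-+I^+)/2}^f|\psi_I'(u)|\,du,\qquad s=\frac{(J+1)K\Gamma}{\kappa\varepsilon}.$$

*Theorem 3:* Mechanism 2 is $(\varepsilon,\delta)$-differentially private over $T$ steps.

*Proof:* The map $f\mapsto f+g(f,I)$ has slope $1-\kappa|\psi_I'|\in[0,1]$. With $\lambda=\psi_I(f')-\psi_I(f)$, this gives $|\tau|-|\tau^+|\ge\kappa|\lambda|$. Hence $|\tau|^p-|\tau^+|^p\ge(\kappa|\lambda|)^p$. By Lemma 1, each replica satisfies
$$\sum_t|\lambda|^p\le(\rho/\kappa)^p. \tag{11}$$
If $\delta=0$, Hölder's inequality gives $\mathcal L\le(J+1)T^{1-1/p}\rho/\kappa=\varepsilon$ for every record.

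Suppose $\delta>0$. Then $|\lambda|\le|\tau|\le\rho\le\varepsilon/(8L)$, and (11) gives
$$\sum\lambda^2\le(J+1)T^{(1-2/p)_+}(\rho/\kappa)^2\le V:=\frac{\varepsilon^2}{64L^2}.$$
The variable $X=1-e^{-\lambda}$ has conditional mean zero under $D$. It satisfies $|X|\le2|\lambda|$ and $\lambda\le X+\lambda^2$. For $\theta=2L/\varepsilon$ we have $|\theta X|\le\frac12$, so $1+\theta X\ge e^{\theta X-\theta^2X^2}$.

The product of the factors $1+\theta X$ has mean one. Thus $\sum X\le4\theta V+L/\theta$ with probability at least $1-\delta$. On this event, $\mathcal L\le(1+4\theta)V+\varepsilon/2\le\varepsilon$. ∎

## V. Trade-off between Privacy and Performance

The feedback disturbs the replicas, and a nonlinear system may store these disturbances and return them later as a bias. We show that each replica raises geometrically fewer alarms along the chain. The last replica is then almost undisturbed, and it keeps the published value accurate.

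### A. Frequency of Alarms

Fix a step, and condition on all earlier steps, so that $f_0,\dots,f_J$ are fixed. Let $P_j$ be the probability that replica $j$ raises an alarm in this step, and write $g_j=g(f_j,I_j)$. For $j\ge1$, let $\Delta=f_j-f_{j-1}$. At the end of the step, this difference has become
$$\Delta^+=\Delta-\sigma_j+g_j-g_{j-1}. \tag{12}$$
An alarm with large $\sigma_j\Delta$ brings the two replicas closer. The next lemma controls all other alarms.

*Lemma 4:* For $j\ge1$ and any real $H$,
$$F:=\mathbb E\big[e^{(H-\sigma_j\Delta)/2};\ \sigma_j\ne0,\ \sigma_j\Delta\le H\big]\le e^{H-B}P_{j-1}+2e^{(H-Bj)/2}.$$

*Proof:* Fix a sign $\varsigma$ with $\omega=H-\varsigma\Delta\ge0$. Put $\theta=\varsigma(f_{j-1}-u_{j-1})-Bj+H$. Given $I_0,\dots,I_{j-1}$, the event $\sigma_j=\varsigma$ has probability $S(\theta-\omega)$. By (1), its conditional contribution to $F$ is
$$e^{\omega/2}S(\theta-\omega)\le\min\{e^\theta,\tfrac12e^{\theta/2}\}.$$

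If replica $j-1$ raised an alarm, then $\theta=-\varsigma\xi_{j-1}-Bj+H$. By the second bound and (1), this case contributes at most $e^{(H-Bj)/2}$.

Otherwise $j\ge2$ and $u_{j-1}=u_{j-2}$. Condition on $I_0,\dots,I_{j-2}$, and put $\phi=\varsigma(f_{j-1}-u_{j-2})-B(j-1)$. The event $\sigma_{j-1}=\varsigma$ has probability $S(\phi)$, so silence has probability at most $S(-\phi)=e^{-\phi}S(\phi)$. On silence, $\theta=\phi+H-B$. By the first bound, this case contributes at most $e^{H-B}S(\phi)$, whose mean is $e^{H-B}\mathbb P[\sigma_{j-1}=\varsigma]$.

Adding the two signs proves the lemma. ∎

*Lemma 5:* Under either mechanism, $\mathbb E|g_j|\le2P_j$ at every step. The expected number $A_j$ of alarms of replica $j$ in $T$ steps is at most $2^{-j}T$.

*Proof:* Along with the first claim, we prove that for a constant $k>0$ and all $j\ge1$,
$$\mathbb E|\Delta^+|^p-|\Delta|^p\le k\big(-P_j+\tfrac13P_{j-1}+\tfrac132^{-j}\big). \tag{13}$$
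This implies the second claim as follows. The quantity $d(w_j,w_{j-1})^p/s^p$ starts at zero, is nonnegative, and is not increased by $\Phi_t$. By (4), the update at the end of a step changes it by exactly $|\Delta^+|^p-|\Delta|^p$. Summing (13) over time gives $A_j\le\frac13A_{j-1}+\frac132^{-j}T$. Since $A_0=T$, induction gives $A_j\le2^{-j}T$.

*Mechanism 1.* Condition also on $I_0,\dots,I_{j-1}$. The variable $U=S(\xi_j)$ is uniform on $[0,1]$, and
$$g_j=S(I_j^--f_j)+S(I_j^+-f_j)-1=\mathbb E[2U-1\mid I_j].$$
Hence $g_j$ has mean zero and $|g_j|\le1$. On silence, $|g_j|\le S(I_j^--f_j)+S(f_j-I_j^+)$, which is the conditional probability of an alarm. Averaging gives $\mathbb Eg_j^2\le\mathbb E|g_j|\le2P_j$.

Apply Lemma 4 with $H=B=20$. Since $\omega\le e^{\omega/2}$,
$$\mathbb E[\sigma_j\Delta]\ge20P_j-F\ge20P_j-P_{j-1}-2e^{-10(j-1)}.$$
Expanding the square in (12),
$$\begin{aligned}\mathbb E(\Delta^+)^2-\Delta^2&\le-2\mathbb E[\sigma_j\Delta]+3\,\mathbb E[\sigma_j^2+g_j^2+g_{j-1}^2]\\&\le-31P_j+8P_{j-1}+4e^{-10(j-1)}.\end{aligned}$$
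This gives (13) with $k=31$.

*Mechanism 2.* We first bound the feedback. Let $q\in\{1,p\}$, and let $P$ be the probability of an alarm of replica $j$ given $I_0,\dots,I_{j-1}$. The interval of silence has length $2Bj$, so $P\ge S(-Bj)\ge\frac12e^{-BJ}$.

On an alarm, $|g_j|\le\kappa|\xi_j|$, and
$$\mathbb E[|\xi_j|^q;\text{alarm}]\le(2BJ)^qP+e^{-BJ}\,\mathbb E[|\xi_j|^qe^{|\xi_j|/2}]\le C_p(BJ)^qP.$$
On silence, (7) gives $|g_j|\le\kappa\psi_{I_j}(f_j)\le\kappa\ln\frac1{1-P}$, and $(1-P)\ln^q\frac1{1-P}\le C_pP$. Since $\kappa BJ\le1$, averaging gives
$$\mathbb E(|g_j|+|g_j|^p)\le C_p\kappa BJ\,P_j.$$

With $h=g_j-g_{j-1}$, the mean value theorem gives
$$|\Delta^+|^p-|\Delta-\sigma_j|^p\le C_p(|\Delta|+1)^{p-1}(|h|+|h|^p).$$
Thus, for a small enough $c_p$, we have both $\mathbb E|g_j|\le2P_j$ and
$$\mathbb E\big(|\Delta^+|^p-|\Delta-\sigma_j|^p\big)\le\frac{P_j+P_{j-1}}{20}\Big(\frac{|\Delta|+1}{4BJ}\Big)^{p-1}. \tag{14}$$
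It remains to bound $Q=\mathbb E|\Delta-\sigma_j|^p-|\Delta|^p$. We take $B$ large in terms of $p$ and distinguish two cases.

Suppose $|\Delta|\le3BJ$. The function $|x-1|^p-|x|^p$ is at most $-1$ for $x\ge1$, and at most $-1+C_pe^{(1-x)/2}$ for $x\le1$. Lemma 4 with $H=1$ gives
$$Q\le-P_j+C_pF\le-P_j+\tfrac1{20}(P_{j-1}+2^{-j}).$$
The right side of (14) is at most $(P_j+P_{j-1})/20$.

Suppose $|\Delta|>3BJ$. With probability at least $0.9$, we have $|\xi_j-\xi_{j-1}|\le BJ$. Then (6), applied to replica $j-1$, forces $\sigma_j=\operatorname{sign}\Delta$. Therefore
$$Q\le-0.9p(|\Delta|-1)^{p-1}+0.1p(|\Delta|+1)^{p-1}\le-0.6(|\Delta|+1)^{p-1}.$$
The right side of (14) is at most $0.1(|\Delta|+1)^{p-1}$, so the sum is at most $-\frac12\le-\frac12P_j$.

In both cases, (13) holds with $k=\frac12$. ∎

### B. Upper Bounds on the Loss of Performance

*Theorem 6:* Consider a nonexpansive system with $p=2$ and sensitivity $\Gamma$, and let $\delta>0$.

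(a) With $J=\lceil\log_2(4T/\beta)\rceil$, Mechanism 1 satisfies, with probability at least $1-\beta$,
$$\Lambda_T\le22Js=\frac{22\,\Gamma}\varepsilon\,J\Big(\sqrt{6(J+1)L}+2L\Big). \tag{15}$$

(b) If every map is $r$-Lipschitz with $r<1$, and $J=\lceil1+2\log_2\frac1{1-r}\rceil$, then for every $T$,
$$\Big(\frac1T\sum_{t\le T}\mathbb E|y(t)-\mu(t)|^2\Big)^{1/2}\le23Js.$$

*Proof:* Replica $J$ receives no pushes, so it leaves the nominal trajectory only through $g_J$. By (6) and the triangle inequality,
$$\frac{|y(t)-\mu(t)|}s\le BJ+|\xi_J(t)|+\sum_{k<t}r^{t-k}|g_J(k)|, \tag{16}$$
with $r=1$ in (a).

For (a), Lemma 5 gives $\mathbb E\sum_{k\le T}|g_J(k)|\le2^{1-J}T\le\beta/2$. So this sum exceeds one with probability at most $\beta/2$. Also, $\max_{t\le T}|\xi_J(t)|>J$ has probability at most $2Te^{-J}\le\beta/2$. Outside these events, $\Lambda_T\le(B+2)Js$.

For (b), Young's convolution inequality bounds the time-averaged mean square of the last term in (16) by $(1-r)^{-2}2^{1-J}\le1$. Since $\mathbb E\xi^2<4$, the root-mean-square error is at most $(20J+3)s$. ∎

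A counter is the special case $\Phi_t(\mu)=\mu+(\text{private bit})$. For constant $\beta$ and $L=O(\log T)$, the bound (15) is $O(\varepsilon^{-1}\sqrt L\log^{3/2}T)$. This is the standard bound for the tree mechanism [6], [7] with Gaussian noise.

*Theorem 7:* For a nonexpansive system with $p\in[1,\infty)$ and sensitivity $\Gamma$, Mechanism 2 satisfies, with probability at least $1-\beta$,
$$\Lambda_T\le\frac{C_p\Gamma}\varepsilon\,\ln^{p+2}\!\Big(\frac{4T}\beta\Big)\cdot\begin{cases}T^{1-1/p},&\delta=0,\\ L\,T^{(1/2-1/p)_+},&\delta>0.\end{cases}$$

*Proof:* The proof of Theorem 6(a) uses only (16) and Lemma 5, so it again gives $\Lambda_T\le(B+2)Js$. Substitute the values of $s$ and $\kappa$. ∎

### C. Lower Bounds

The lower bounds use standard tracing [15] and packing [16] arguments, which we give in full.

*Lemma 8:* Let $m\ge1024$ and $h>0$. Let $\mathcal M$ be a randomized map on $\mathbb R^m$ such that
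$$\mathbb P[\mathcal M(\zeta+hu)\in\mathcal O]\le e\,\mathbb P[\mathcal M(\zeta)\in\mathcal O]+2/\sqrt m$$
for all $\zeta$, all measurable $\mathcal O$, and all $u\in\{\pm1\}^m$. If $\sum_t\mathbb P[|\mathcal M(\zeta)_t-\zeta_t|\le E]\ge m/4$ for all $\zeta$, then $E\ge h\sqrt m/32$.

*Proof:* Draw $\zeta$ uniformly from $[-W,W]^m$, and draw $u$ uniformly and independently. Let $\chi(x)$ be $x/(E+h)$ truncated to $[-1,1]$. Set
$$Z=\sum_tu_t\chi(\mathcal M(\zeta+hu)_t-\zeta_t),\qquad Z'=\sum_tu_t\chi(\mathcal M(\zeta)_t-\zeta_t).$$
The variable $Z'$ is symmetric with second moment at most $m$. The first hypothesis therefore gives $\mathbb EZ\le e\,\mathbb EZ'_++2\sqrt m\le4\sqrt m$.

As $W\to\infty$, the total variation distance between $(\zeta+hu,u)$ and $(\zeta,u)$ tends to zero. With $N=\mathcal M(\zeta)-\zeta$, it follows that
$$\mathbb EZ=\tfrac12\sum_t\mathbb E[\chi(N_t+h)-\chi(N_t-h)]+o(1)\ge\frac{hm}{4(E+h)}+o(1).$$
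Thus $E+h\ge h\sqrt m/16$, which gives the claim. ∎

We say that a mechanism *has error $E$* if $\mathbb P[\Lambda_T\le E]\ge\frac34$ for all data.

*Theorem 9:* Let $T>1024$ and $\delta\le\varepsilon/\sqrt T$. There is an absolute constant $c>0$ such that the following hold for $(\varepsilon,\delta)$-differentially private mechanisms and systems with $\Gamma=1$.

(a) For every $p$, there is a family of systems with affine updates on which every mechanism has error at least $cT^{(1/2-1/p)_+}/\varepsilon$. For $\delta=0$, there is one on which the error is at least $cT^{1-1/p}/\varepsilon$.

(b) Let $p=2$, and let the noise $(\nu(1),\dots,\nu(T))$ have any joint law that does not depend on the data. Consider either publishing $\mu(t)+\nu(t)$, or running one copy of the system and setting $\mu\leftarrow\mu+\nu(t)$ before publishing $\mu$. For each method, there is a family of nonexpansive systems on which the error is at least $c\sqrt T/\varepsilon$.

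*Proof:* Let $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Iterating Definition 1 shows that data joined by $k$ adjacent steps satisfy it with parameters $(1,2\delta/\varepsilon)$. Here $2\delta/\varepsilon\le2/\sqrt T$.

The *register* of length $m$ has $\mathcal Y=\ell_p^m$ and data $\zeta\in\mathbb R^m$, with adjacency $\|\zeta-\zeta'\|_p\le1$. Its first map sets the state to $(\zeta,0)$ and then swaps $\mu$ with $x_1$. For $2\le t\le m$, its $t$th map swaps $\mu$ with $x_t$. Thus $\mu(t)=\zeta_t$ and $\Gamma=1$.

(a) For $p\ge2$, apply Lemma 8 to the register of length $T$ with $h=kT^{-1/p}$.

For $p<2$, use a scalar system with a private constant output, and compare two values at distance $k$. Since $(\frac34-\frac1{16})/e>\frac14$, their events of success must intersect. Hence $E\ge k/2$.

For $\delta=0$, use the register of length $T$ with data in $\{0,3E\}^T$. The $2^T$ events of success are disjoint. Under the data $0$, each has probability at least $\frac34e^{-\varepsilon(3ET^{1/p}+1)}$. These probabilities sum to at most one, which gives the bound.

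(b) For noise at the output, take scalar systems with data $(\zeta,u)\in\mathbb R\times\{\pm1\}^T$ and maps $\Phi_1\equiv\zeta u_1$ and $\Phi_t(\mu)=u_tu_{t-1}\mu$. Adjacent data share $u$ and have $|\zeta-\zeta'|\le1$. Since $\mu(t)=\zeta u_t$, adding $\nu$ to a vector satisfies the hypotheses of Lemma 8 with $h=k$.

For noise inside the loop, take the register of length $m=T-1$, followed by the map $(x,\mu)\mapsto(0,\varsigma\|(x,\mu)\|)$. The sign $\varsigma$ is part of the data and is shared by adjacent data. For $t\le m$, we have $y(t)=\zeta_t+\nu(t)$.

Let $\bar\nu=(\nu(1),\dots,\nu(m))$. When $\zeta=0$, we have $\mu(T)=0$ and $y(T)=\varsigma\|\bar\nu\|+\nu(T)$. Accuracy for both signs gives $\|\bar\nu\|\le E$ with probability at least $\frac12$. On that event, at least half of the coordinates of $\bar\nu$ are at most $E\sqrt{2/m}$ in absolute value. Lemma 8 with $h=k/\sqrt m$ gives $E\sqrt{2/m}\ge k/32$. ∎

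These examples are general nonexpansive systems, and we do not claim that they are instances of (2). Part (b) shows that nonexpansiveness alone cannot justify a mechanism of the form used in [1].

## VI. Application to Cloud-based Optimization

We return to (2). The agents entrust their objectives and local constraint sets to the cloud, which can then run the replicas. This asks more of the cloud than [1], where it only receives states.

*Corollary 10:* Suppose that $\delta>0$, that $\alpha_t$ is nonincreasing, and that $\gamma_t(\alpha_t^2+\|b\|^2)\le\alpha_t$ for all $t$. Mechanism 1 publishes the multipliers of (2) with $(\varepsilon,\delta)$-differential privacy, and each bound below holds with probability at least $1-\beta$.

(a) *Temporary perturbation.* If the objective varies with time and adjacency means $\sum_t\|a(t)-a'(t)\|\le1$, then (15) holds with $\Gamma=\max_t\gamma_t$.

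(b) *Constant perturbation.* If the objective is fixed and adjacency means $\|a-a'\|\le1$, then (15) holds with $\Gamma^2=4\sum_{t\le T}\gamma_t/\alpha_t$.

(c) *Infinite horizon.* In (b), let $\alpha_t=\alpha$ and $\gamma_t=\gamma$ be constant, with $x(0)\in\mathcal X$. Put
$$R=\operatorname{diam}\mathcal X+|\mu(0)|+\max_{x\in\mathcal X}|b^{\mathrm T}x|/\alpha .$$
Run the mechanism for $T=\lceil2\ln(2+\alpha R)/(\alpha\gamma)\rceil$ steps with $\Gamma=4\sqrt{\ln(2+\alpha R)}/\alpha$, and repeat $y(T)$ afterward. Then $\sup_{t\ge1}|y(t)-\mu(t)|$ is at most the right side of (15) plus $2/\alpha$.

*Proof:* By (3), $r_t\le1-\alpha_t\gamma_t/2$. In (a), take $\eta_t=\gamma_t\|a(t)-a'(t)\|$.

In (b), take $\eta_t=\gamma_t$. Induction gives $\ell_t\le2/\alpha_t$, and the $t$th term of (5) is at most $2\ell_t\gamma_t$.

In (c), we have $\alpha\gamma\le1$, so the stated $\Gamma$ dominates the one in (b). The fixed point of (2) has $\mu=(b^{\mathrm T}x)_+/\alpha$, so it lies within $R$ of $z(0)$. For $t\ge T$, the state is within $Re^{-\alpha\gamma T/2}\le1/\alpha$ of it. ∎

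The schedules of [1] are $\gamma_t=\gamma_1t^{-c_1}$ and $\alpha_t=\alpha_1t^{-c_2}$, with $c_1>c_2>0$ and $c_1+c_2<1$. For these, part (b) gives a squared error of order $T^{2c_2+(1-c_1-c_2)}$ up to logarithms. The exponent approaches the value $2c_2$ stated in [1] as $c_1+c_2\to1$. Our bound requires $\delta>0$.

Two other classes of systems are covered directly through Remark 1.

- *Online learning.* Proximal steps of size $\gamma$ on convex $G$-Lipschitz losses in a Hilbert space are nonexpansive. Replacing one loss moves one map by at most $2\gamma G$. Thus $T$ predictions of the evolving non-private model, at public and adaptively chosen unit vectors, can be published with error (15) and $\Gamma=2\gamma G$.
- *Flow networks.* Maps of $\mathbb R^n$ that preserve the order and the total mass are nonexpansive in $\ell_1$ [17]. If adjacent data differ by one unit of arriving mass, Theorem 7 publishes $T$ adaptively chosen node contents with $\delta=0$ and error $O(\varepsilon^{-1}\ln^3(4T/\beta))$, for any $n$.

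## VII. Conclusion

We showed that a trusted cloud with access to the update maps can publish a coordinate of any nonexpansive system with the worst-case error of a linear system, up to logarithmic factors. The bound holds in every $\ell_p$ norm with $p<\infty$ and does not depend on the dimension of the state. It is polylogarithmic in the horizon when $p\le2$ and $\delta>0$, and when $p=1$ and $\delta=0$. In the remaining cases, for $\delta\le\varepsilon/\sqrt T$, even linear systems force polynomial error. We leave open the exact logarithmic factors, and whether the agents can run the replicas themselves without giving their objective functions to the cloud.

## References

[1] Y. Wang, M. Hale, M. Egerstedt, and G. E. Dullerud, "Differentially private objective functions in distributed cloud-based optimization," in *Proc. IEEE CDC*, 2016.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

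[3] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[4] J. Le Ny, "Privacy-preserving nonlinear observer design using contraction analysis," arXiv:1507.02250.

[5] Y. Kawano and M. Cao, "Design of privacy-preserving dynamic controllers," arXiv:1901.07384.

[6] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[7] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Information and System Security*, vol. 14, 2011.

[8] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," in *Proc. ICML*, 2023.

[9] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," in *Proc. FOCS*, 2018.

[10] A. Nikolov and H. Tang, "Private online release of adaptive linear queries," arXiv:2611.05602, 2026.

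[11] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release," in *Proc. STOC*, 2009.

[12] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[13] A. Gupta, A. Roth, and J. Ullman, "Iterative constructions and private data release," in *Proc. TCC*, 2012.

[14] M. Hairer, "Exponential mixing properties of stochastic PDEs through asymptotic coupling," *Probability Theory and Related Fields*, vol. 124, 2002.

[15] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[16] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[17] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.
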